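# Linear-Time On-line Convex Dynamic Programming with FIFO and FILO Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many dynamic programs repeatedly select the best of a changing set of options, where each option becomes known only after the earlier selections are made. We study the case in which values vary with time, two options exchange their order at most once and in a known direction, and every option announces its expiry time on arrival. For $m$ options and $n$ times, we show that $O(m+n)$ comparisons suffice if the options expire first-in-first-out or first-in-last-out. If the direction of exchange follows the order of arrival, the running time is also $O(m+n)$. Hence convex one-dimensional dynamic programming, with costs computable in constant time, takes deterministic $O(n)$ time, even under a Knapsack constraint. This removes the inverse Ackermann factor from the 1990 bound of Klawe and Kleitman, and extends the linear bound for Sum-of-Max partition to all such costs.

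We also consider arbitrary announced lifetimes. There, $O(m\alpha(n)+n)$ comparisons suffice on-line. For $m=\Theta(n)$ this matches Klawe's off-line lower bound.

**Keywords:** Sequence Partition, Dynamic Programming Speed Up, On-line Matrix Searching, Total Monotonicity.

## 1. Introduction

Speeding up one-dimensional dynamic programs has been a recurring topic since the 1980s, driven by text formatting [11, 20], sequence alignment [8, 19] and parallel computing [2]. A typical task is to cut a sequence of $n$ items, with weights $w_i\in[0,w_0]$, into intervals of weight at most $w_0$ and of least total cost. If $c(j,i)$ is the cost of the interval $j+1,\ldots,i$, then $F[0]=0$ and

$$F[i]=\min_{j<i}\{F[j]+c(j,i)\mid w_{j+1}+\cdots+w_i\le w_0\}.\tag{1}$$

The cost is *convex* if

$$c(j,i)+c(j',i')\ge c(j,i')+c(j',i)\qquad(j<j'<i<i'),\tag{2}$$

and *concave* if the reverse inequality holds. (We follow [9]; some authors exchange the two names.) Concave costs admit linear time algorithms [9, 16, 20]. For convex costs the best published bound known to us, even without the Knapsack constraint, is the $O(n\alpha(n))$ of Klawe and Kleitman [14], where $\alpha$ is the inverse Ackermann function.

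Jin, Zhang and Zhang [12] solved (1) in $O(n)$ time for the cost $\max\{s_{j+1},\ldots,s_i\}$, which is convex (Appendix A). They divide the candidates $j$, called *options*, into a first-in-first-out family and a first-in-last-out family, stored in a monotonic queue and a monotonic stack. This works because they can give each option a fixed value. For other convex costs the values change with $i$. We ask whether the two orders of expiry are still enough for a linear bound.

> **On-line selection.** There are times $0,\ldots,n-1$ and $m$ options. Option $q$ is *alive* during its *lifetime* $[b_q,e_q)$ and has a value at each of these times. The options are linearly ordered from *steepest* to *flattest*. One option *beats* another at time $t$ if its value is smaller, with ties going to the flatter one. We assume total monotonicity:
>
> **(M)** If an option beats a steeper one at some time, it does so at every later time when both are alive.
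>
> At time $i$, the options with $b_q=i$ are revealed, together with $e_q$ and their place in the order. We must then name the best option alive at $i$, if any, before time $i+1$ begins. A *comparison* tests which of two revealed options beats the other at a chosen time, present or future, when both are alive.

A family of options is **FIFO** if $e_p\le e_q$ whenever $p$ is revealed before $q$. It is **FILO** if $e_p\le b_q$ or $e_q\le e_p$ whenever $p$ is revealed before $q$. Lifetimes that are pairwise nested or disjoint form a FILO family, once simultaneous arrivals are listed by nonincreasing $e_q$. A family is **sorted** if steepness is known to increase, or known to decrease, in the order of revelation.

Our main result is that FIFO and FILO families need only $O(m+n)$ comparisons, and only $O(m+n)$ time when sorted (Theorem 2). It follows that (1) can be solved in $O(n)$ time for every convex cost that can be evaluated in constant time (Corollary 1). All our algorithms are deterministic. Running times refer to the word RAM with unit-cost arithmetic and comparison of values.

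The algorithm divides the future into windows and keeps, for each window, a list of options that may be best there. A window is subdivided only when necessary. The danger is that one option takes part in many subdivisions. We therefore choose each subdivision by a scan that discards about half of the list, or more, or confines those options to dyadic blocks of time. A confined option may be scanned again, but this happens at most once per block during the whole computation, and there are only $O(n)$ blocks.

Our second result concerns arbitrary lifetimes, for which we use $O(m\alpha(n)+n)$ comparisons (Theorem 4). When $m=\Theta(n)$, no deterministic algorithm does better even off-line [13]. So some restriction on the lifetimes is necessary for a linear bound.

### 1.1 Motivations & Applications

Convex costs express economies of scale. A vehicle carrying consecutive cargos may pay a fixed fee, a fee for its farthest destination, and a fee that grows concavely with its load. The sum is convex, so an optimal loading under a weight limit can be found in $O(n)$ time. With $k$ types of vehicles the time is $O(kn)$.

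In sequence alignment, a gap is often charged a concave function of its length. The table for strings of lengths $n_1,n_2$ consists of interleaved convex dynamic programs, one per row and one per column. Each feeds the others, so they must be solved on-line. We obtain $O(n_1n_2)$ time, the same bound as for the textbook algorithm with linear gap costs (Corollary 2).

### 1.2 Related work

For convex costs without the Knapsack constraint, Miller and Myers [19] and Galil and Giancarlo [8] gave $O(n\log n)$ time algorithms. Klawe and Kleitman [14] reached $O(n\alpha(n))$. Larmore [15] gave an algorithm for convex matrix searching that is optimal, but left its running time undetermined. Eppstein [7] obtained $O(ns\,\alpha(n/s))$ for gap costs with $s$ convex or concave pieces, and Ahrens [2] extended his decomposition to monotone weight constraints. For fixed values, the minimum of a deque can be maintained in constant time per operation [10].

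If all options are known in advance, selection amounts to finding the row minima of a totally monotone partial matrix. Complete matrices take linear time by the SMAWK algorithm [1]. For options that never expire, Klawe [13] used $O(m\alpha(n)+n)$ comparisons. Chan [6] obtained linear expected time for Monge staircase matrices, and $O(n\alpha(n)\log^*n\log\log n)$ expected time for arbitrary lifetimes with $m=n$. These results are off-line, whereas in (1) the values of option $j$ depend on the answer $F[j]$.

We borrow several ideas. The division into FIFO and FILO options is from [12]. Our scan is modelled on the column reduction of SMAWK, and attaching an option to a dyadic block recalls the Li Chao tree [17]. The epochs in subsection 2.3 follow [2, 7]. The decomposition in section 3 is a version of the range decomposition of Yao [21] and of Alon and Schieber [3].

## 2. A linear time algorithm for FIFO and FILO options

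We solve a more general data structure problem. Divide the times into $N$ consecutive nonempty intervals, called *cells* and numbered $0,\ldots,N-1$. Only section 3 needs cells longer than a single time. *Point* $x$ is the position just before cell $x$, and $[x,z)$ denotes the cells $x,\ldots,z-1$. For an interval $W$ of cells, $\mathrm{first}(W)$ and $\mathrm{last}(W)$ denote its first and last times.

**Problem 1.** Some points are *walls*, initially $0$ and $N$. The interval between two consecutive walls is a *room*. Each room $R$ has a set $Q(R)$ of options, initially empty. Support the following operations.

- $\mathrm{Cut}(y)$: make $y$ a wall. If this divides a room, both parts inherit its set.
- $\mathrm{Insert}(q,R)$: add to $Q(R)$ a new option $q$ that is alive throughout $R$.
- $\mathrm{Report}(R)$, for a room of one cell: return a *shortlist*, that is, a subset of $Q(R)$ containing the best option of $Q(R)$ at each time of $R$. The room is not used again.

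**Theorem 1.** *Any on-line sequence of operations with $m$ insertions can be executed with $O(m+N)$ comparisons, and the shortlists have total length at most $2m+N$. If every inserted option is known to be the steepest, or known to be the flattest, in its room, the total time is $O(m+N)$ plus $O(1)$ per cut.*

### 2.1 Windows and groups

Each room $R$ is partitioned into intervals of cells called *windows*. A window $W$ has a *group* $G(W)$, which lists some options of $Q(R)$ from steepest to flattest. An occurrence of an option in a group is an *entry*. A room without options is a single window with an empty group, and cutting it is trivial. In every other room all groups are nonempty, and we maintain two invariants.

- **(I1)** At each time of $W$, the best option of $Q(R)$ belongs to $G(W)$.
- **(I2)** Concatenating the groups of $R$ from left to right gives a list ordered from steepest to flattest, possibly with repetitions.

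We use the following result of [1]. Given an ordered list of $s$ options satisfying (M), and $r$ increasing times at which all of them are alive, the best option at each of these times can be found in $O(r+s)$ time and comparisons.

**Lemma 1.** *Let $G$ be a nonempty ordered list of options alive throughout $W$, and let $W_1,\ldots,W_r$ partition $W$ from left to right. In $O(|G|+r)$ time we can find nonempty sublists $G_1,\ldots,G_r$, whose concatenation is ordered, such that:*

*(a) $G_\ell$ contains the best option of $G$ at each time of $W_\ell$, and it ends with the best option at $\mathrm{last}(W_\ell)$;*

*(b) an option is a non-last entry of at most one $G_\ell$, and only if it is not last in $G$.*

*Proof.* Compute the position $\pi_\ell$ in $G$ of the best option at $\mathrm{last}(W_\ell)$, and put $\pi_0=1$. By (M), the position of the best option never decreases with time. Let $G_\ell$ consist of positions $\pi_{\ell-1},\ldots,\pi_\ell$. Then (a) holds. The ranges $[\pi_{\ell-1},\pi_\ell)$ are disjoint and omit position $|G|$, which gives (b). ∎

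We call this step *distributing* $G$.

**Insertion.** The place of $q$ in the order divides the concatenated groups of $R$ into a left part, steeper than $q$, and a right part, flatter than $q$. Finding this place needs no comparison of values.

1. Go through the left part from right to left. For an entry $p$ in window $W$, delete it if $q$ beats $p$ at $\mathrm{first}(W)$. Otherwise stop and put $W_L=W$.
2. Go through the right part from left to right. For an entry $p$ in window $W$, delete it if $q$ beats $p$ at $\mathrm{last}(W)$. Otherwise stop and put $W_R=W$.
3. Add $q$ to the groups of $W_L$ and $W_R$, once if they coincide. The windows strictly between them have lost all their entries. If there are any, merge them into one window with group $(q)$.

If step 1 exhausts the left part, there is no $W_L$, and the merged range starts at the left wall. The right side is symmetric.

By (M), a deleted entry is beaten by $q$ throughout its window. Also by (M), the entry that stops step 1 beats $q$ at all times of $R$ before $W_L$, and the entry that stops step 2 beats $q$ at all times of $R$ after $W_R$. So (I1) is preserved, and clearly so is (I2).

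**Tokens.** For the analysis, we keep one *token* on each entry that is not last in its group. A cut will change groups only by deleting options from a group, distributing the rest, and deleting non-last entries of the new groups.

**Lemma 2.** *At most $2m$ tokens are ever created. While a token exists, its window can only shrink.*

*Proof.* An insertion needs new tokens only for $q$ in $W_R$ and for the entry preceding $q$ in $W_L$. It does not change the window of any surviving entry. In a cut, Lemma 1(b) shows that each non-last entry of a new group can take over the token of the same option in the old group. Tokens that are no longer needed are destroyed. ∎

### 2.2 Cutting in linear total time

We could execute $\mathrm{Cut}(y)$ by dividing the window around $y$ into two. However, many cuts might then scan the same long group. Lemma 1 lets us divide the window into $O(|G|)$ pieces for the same cost, and we use this freedom.

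A *block* of *height* $h$ is an interval $[j2^h,(j+1)2^h)\subseteq[0,N)$. There are at most $N/2^h$ blocks of height $h$.

The operation $\mathrm{Cut}(y)$ repeats the following while $y$ is interior to a window $W$. If $W$ is not a block, it *spreads* $W$, and otherwise it *refines* $W$. Windows are merged only within a room, so afterwards $y$ is a window boundary forever.

#### 2.2.1 Spread a window that is not a block

Let $s=|G(W)|$. Divide $W$ at $y$, and treat each side $[x,z)$ as follows. For $h=0,\ldots,s-1$, stopping as soon as nothing remains:

- if $x$ is not a multiple of $2^{h+1}$, detach the block $[x,x+2^h)$ and increase $x$ by $2^h$;
- if $z$ is not a multiple of $2^{h+1}$, detach the block $[z-2^h,z)$ and decrease $z$ by $2^h$.

Any remainder is a union of blocks of height $s$, and we call it a *trunk* of *level* $s$. The detached blocks and the trunks, at most $4s+2$ pieces, become windows. We distribute $G(W)$ over them. This takes $O(s)$ time and preserves the invariants.

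**Lemma 3.** *The groups that are spread have total size at most $3m+4N$.*

*Proof.* A window that is spread was created by an insertion or as a trunk, and it is spread only once. Each insertion adds at most three entries to groups. It therefore suffices to bound by $4N$ the total size, at creation, of the groups of those trunks that are later spread.

A trunk of level $s$ starts with at most $s$ entries. When $\mathrm{Cut}(y)$ spreads it, charge $s$ to the block $B$ of height $s$ that contains cell $y$. This block lies in the trunk. The point $y$ is a new wall, and it is either the left end of $B$ or interior to $B$. The first case occurs at most once for $B$. So does the second, since $B$ never lies in a window afterwards. The total charge is at most $\sum_s 2sN/2^s=4N$. ∎

#### 2.2.2 Refine a window that is a block

Here $W$ is a block of at least two cells. For a block $u\subseteq W$, let $\mathrm{left}(u)$ be its left half, or $u$ itself if $u$ is one cell. If $u$ ends before $W$ does, let $\mathrm{next}(u)$ be the largest block that starts where $u$ ends. This block lies in $W$.

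Algorithm 1 builds a stack of *records* $(d,u)$, each consisting of an option and a block.

```
Algorithm 1: scan of G(W)

for each q in G(W), from steepest to flattest:
1    while there is a top record (d,u) and q beats d at first(u):
         pop the record and discard d
2    if the stack is empty:            push (q, W)
     else, with (d,u) the top record:
3        if q beats d at last(u):      push (q, left(u))
4        else if u ends before W does: push (q, next(u))
5        else:                         discard q
```

**Definition 1.** A record $(d,u)$ of the final stack is *settled* if the record directly above it was pushed in line 3. We also say that $d$ is *settled at* $u$.

**Lemma 4.** *A discarded option is not the best of $G(W)$ at any time of $W$. An option settled at $u$ is not the best at any time of $W$ outside $u$.*

*Proof.* We first claim that for every record $(q,u')$ ever pushed, $q$ is not the best at any time of $W$ before $u'$. This is vacuous in line 2. In line 3 the steeper option $d$ beats $q$ at $\mathrm{first}(u)$, and in line 4 it does so at $\mathrm{last}(u)$. By (M), it also beats $q$ at all earlier times. This proves the claim.

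An option $d$ popped in line 1 is not the best before $u$, and $q$ beats it from $\mathrm{first}(u)$ on. An option discarded in line 5 is beaten by a steeper option at $\mathrm{last}(W)$, hence throughout $W$. An option settled at $u$ is not the best before $u$, and the option above it beats it from $\mathrm{last}(u)$ on. ∎

Now define the *pieces* of $W$. Start with the single piece $W$ and read the final stack from bottom to top. At each settled record whose block has at least two cells, replace that block by its two halves.

**Lemma 5.** *When a record is read, its block is a current piece. If $\sigma$ records are settled, the final stack has at most $2\sigma+1$ records and there are at most $\sigma+1$ pieces. At most one option is settled at any block of two or more cells.*

*Proof.* We show by induction that the block $u$ being read is a piece, and that the pieces to its right are $\mathrm{next}(u),\mathrm{next}(\mathrm{next}(u)),\ldots$. This holds for the bottom record, whose block is $W$. It is preserved when we pass to $\mathrm{next}(u)$ or stay at a single cell. It is also preserved when we halve $u$, because $\mathrm{next}(\mathrm{left}(u))$ is the right half of $u$.

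There are at most $\sigma$ halvings, hence at most $\sigma+1$ pieces. Each record pushed in line 4 leaves one piece behind for good, so there are at most $\sigma$ such records. The others are the bottom record and the $\sigma$ records pushed in line 3. Finally, a halved block is no longer a piece, so it cannot be read again. ∎

If nothing was halved, the stack has a single record, and we halve $W$ anyway. The pieces become windows. We distribute the options of the final stack over them. Then we delete each settled option from the groups of the pieces outside its block.

By Lemma 4, the invariants are preserved. The last entry of each new group is best at some time of its piece, so it is not deleted. The refinement takes $O(|G(W)|)$ time. All pieces are smaller blocks, so the cut terminates.

The next lemma is the heart of the analysis.

**Lemma 6.** *The groups that are refined have total size at most $6m+4N$.*

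*Proof.* A refined block receives a wall in its interior and is never a window again. Hence there are at most $N$ refinements.

By Lemma 5, a refinement that discards $\delta$ options and settles $\sigma$ options has $|G(W)|\le\delta+2\sigma+1$. Every discarded option, except possibly the last of the group, loses a token. Thus $\sum\delta\le2m+N$ by Lemma 2. It remains to show that $\sum\sigma\le2m+N$.

A settled option is not last in $G(W)$, so it carries a token. We say that the token is settled at the same block. At most $2m$ settlements are the last settlement of their token. We claim that each block accounts for at most one of the other settlements, and that single cells account for none.

Suppose a token is settled at $u$ in refinement $C$ and is settled again in a later refinement $C'$. The token survives $C$, so from then on its window lies within $u$. Refinement $C'$ belongs to some $\mathrm{Cut}(y)$ with $y$ interior to the token's window, hence interior to $u$. In particular, $u$ has at least two cells and was halved in $C$.

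From $C$ until $C'$, the token's window is a proper part of $u$, so no window contains $u$. The rest of $\mathrm{Cut}(y)$ only subdivides windows. After it, the wall $y$ prevents any window from containing $u$.

Therefore $C$ is the last refinement in which anything is settled at $u$. By Lemma 5, only one token is settled at $u$ in $C$. This proves the claim, and there are at most $N$ blocks of two or more cells. ∎

#### 2.2.3 Running time analysis

*Proof of Theorem 1.* By Lemmas 3 and 6, all spreads and refinements together take $O(m+N)$ time and comparisons. In particular, only $O(m+N)$ entries are ever created. An insertion makes at most two comparisons beyond one per deleted entry. So the total number of comparisons is $O(m+N)$.

A room of one cell is one window, and $\mathrm{Report}$ returns its group, which is a shortlist by (I1). All entries but one carry tokens, and these tokens are never reported again. The total length is therefore at most $2m+N$.

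For the time bound, store groups as doubly linked lists. At each window boundary, store pointers to the two adjacent windows. If $q$ is the steepest or flattest in its room, its place is next to a wall. The insertion then takes constant time plus constant time per deleted entry.

It remains to find the window around $y$ at the start of $\mathrm{Cut}(y)$. After a refinement we simply look through the new pieces. Keep a bit vector of the window boundaries, packed into words of $\Theta(\log N)$ bits. A table built in $O(N)$ time gives the first and last 1 of a word. Scan from $y$ in both directions alternately, word by word, until one direction meets a boundary. That boundary is an end of the required window.

The scan takes $O(1+\Delta/\log N)$ time, where $\Delta$ is the size of the smaller of the two rooms created, or $0$ if $y$ is already a wall. A cell falls into the smaller room at most $\log_2N$ times. Thus $\sum\Delta\le N\log_2N$, and the scans cost $O(N)$ plus $O(1)$ per cut. ∎

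### 2.3 From rooms to FILO and FIFO options

**Lemma 7.** *Consider a FILO family of $m$ options whose lifetimes are unions of cells. At the first time of each cell, we can output a shortlist for that cell among the live options. This takes $O(m+N)$ comparisons in all, and the shortlists have total length at most $2m+N$. The time is $O(m+N)$ if each option is known to be steeper, or known to be flatter, than all earlier options still alive.*

*Proof.* Measure lifetimes in cells. When cell $i$ begins, point $i$ is already a wall. For each option $q$ revealed now, in order, execute $\mathrm{Cut}(e_q)$ and $\mathrm{Insert}(q,[i,e_q))$. Then execute $\mathrm{Cut}(i+1)$ and $\mathrm{Report}([i,i+1))$.

We check that $[i,e_q)$ is a room. Any other wall beyond $i$ is either $N$ or the expiry $e_p$ of an earlier option with $e_p>b_q$. The FILO property gives $e_p\ge e_q$. Finally, $Q([i,i+1))$ is exactly the set of options alive in cell $i$. Now apply Theorem 1. ∎

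**Theorem 2.** *Suppose the options are divided into $k$ families, each known to be FIFO or FILO, and each option names its family when revealed. Assume (M) within each family. Then on-line selection needs $O(m+kn)$ comparisons. If every family is sorted, it takes $O(m+kn)$ time.*

*Proof.* We treat each family separately and compare their winners at each time. For a FILO family, use Lemma 7 with single times as cells and scan each shortlist.

For a FIFO family, define *epochs* $[t_r,t_{r+1})$. Put $t_0=0$. Let $t_{r+1}$ be the maximum of $t_r+1$ and the expiries of all options revealed before time $t_r$. This number is known at time $t_r$.

An option $q$ revealed during $[t_r,t_{r+1})$ has $e_q\ge t_{r+1}$ by the FIFO property. If $e_q>t_{r+1}$, then $e_q\le t_{r+2}$ by definition. Replace $q$ by a first copy alive in $[b_q,t_{r+1})$ and, if $e_q>t_{r+1}$, a second copy alive in $[t_{r+1},e_q)$.

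The first copies live in suffixes of epochs, so they form a FILO family. The second copies live in prefixes of epochs. They form a FILO family if those of each epoch are presented in reverse order of revelation. If the original family is sorted, each copy is extreme among the live copies of its family. Lemma 7 applies to both families. ∎

**Remark 1.** Suppose options enter a deque at its tail and leave at either end, with the time and end of each exit known on arrival. Those leaving at the head are FIFO, and those leaving at the tail are FILO. These are the patient and impatient options of [12]. By Theorem 2, their values need not be fixed: property (M) suffices for a linear number of comparisons.

### 2.4 Application to partition problems with several agents

**Problem 2.** For $a=1,\ldots,k$, we are given nondecreasing integer functions $l_a(i)\ge0$ and $r_a(i)<i$, and a cost $c_a$ that can be evaluated in $O(1)$ time. A pair $(j,i)$ is *allowed* for $a$ if $l_a(i)\le j\le r_a(i)$, and every $i$ has an allowed pair for some $a$. Each $c_a$ is known to satisfy (2), or known to satisfy its reverse, whenever the four pairs are allowed. Compute

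$$F[i]=\min_{1\le a\le k}\ \min_{l_a(i)\le j\le r_a(i)}\{D[j]+c_a(j,i)\}\qquad(1\le i\le n),$$

where the real number $D[0]$ is given and $D[j]$ is supplied after $F[j]$ is output.

**Theorem 3.** *Problem 2 can be solved in $O(kn)$ time.*

*Proof.* In family $a$, option $j$ has value $f_j(i)=D[j]+c_a(j,i)$ and is alive when $(j,i)$ is allowed. Drop the options that are never alive. Each remaining lifetime is an interval starting after time $j$, and both of its ends are nondecreasing in $j$. Hence the family is FIFO, and its lifetimes can be computed in $O(n)$ time.

Let $j<j'$ both be alive at times $i<i'$. If $c_a$ is convex, (2) gives

$$f_j(i')-f_{j'}(i')\le f_j(i)-f_{j'}(i).$$

So (M) holds with earlier options flatter. If $c_a$ is concave, (M) holds with later options flatter. In both cases the family is sorted. Apply Theorem 2 with $m\le kn$. ∎

**Corollary 1.** *Recurrence (1) can be solved in $O(n)$ time for every convex cost that can be evaluated in $O(1)$ time. If each interval may choose among $k$ agent types, each with its own weight limit and its own such cost, and every item fits some type, then $O(kn)$ time suffices.*

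*Proof.* Take $D=F$ and $r_a(i)=i-1$. Let $l_a(i)$ be the least $j\ge 0$ for which $w_{j+1}+\cdots+w_i$ is within the limit of type $a$. This is nondecreasing in $i$ and is found by one sweep per type. ∎

**Corollary 2.** *Let a gap of length $\ell$ cost $g(\ell)$, where the lengths are divided into $s$ given intervals on each of which $g$ is convex or concave. If gap and substitution costs can be evaluated in $O(1)$ time, two strings of lengths $n_1,n_2$ can be optimally aligned in $O(sn_1n_2)$ time.*

*Proof.* The standard recurrence [7, 8] makes $T[x,y]$ the least of

$$T[x-1,y-1]+\mathrm{sub}(x,y),\quad \min_{x'<x}\{T[x',y]+g(x-x')\},\quad \min_{y'<y}\{T[x,y']+g(y-y')\}.$$

The last two terms give one instance of Problem 2 per column and one per row. Each has $k=s$, with one family per interval of lengths (Appendix A). Fill the table row by row, and supply each $T[x,y]$ to its two instances. ∎

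## 3. Options with arbitrary lifetimes

We now drop all assumptions on the order of expiry. Define

$$A_0(h)=h+1,\qquad A_k(h)=A_{k-1}^{(h+1)}(h+1),$$

where the superscript denotes iteration. Let $\alpha(n)$ be the least $k$ with $A_k(0)>n$. This agrees with the usual inverse Ackermann functions up to an additive constant.

**Theorem 4.** *On-line selection with arbitrary lifetimes can be solved with $O(m\alpha(n)+n)$ comparisons.*

This theorem counts comparisons, and hence evaluations of values. It does not count the time spent locating options in the steepness order.

Klawe [13] proved that finding the row minima of a totally monotone partial $2n\times n$ matrix, in which the defined entries of each column are contiguous, requires $\Omega(n\alpha(n))$ evaluations for a deterministic algorithm. With rows as times and columns as options, this is off-line selection. So Theorem 4 is optimal for $m=\Theta(n)$.

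### 3.1 A shallow tree on the heights

**Lemma 8.** *The integers in $[h,A_k(h))$ can be arranged in a tree with root $h$ and depth at most $k$, in which every node $g$ has at most $g+1$ children, all larger than $g$.*

*Proof.* For $k=0$ the tree is one node. For $k>0$, put $g_0=h+1$ and $g_{t+1}=A_{k-1}(g_t)$, so that $g_{h+1}=A_k(h)$. Make $g_0,\ldots,g_h$ the children of $h$. By induction, arrange each $[g_t,g_{t+1})$ in a tree of depth at most $k-1$ with root $g_t$. ∎

### 3.2 A proof of the upper bound

*Proof of Theorem 4.* Extend the time axis to length $2^L<2n$, and use blocks of single times. Let $k=\alpha(n)$. Restricting the tree of Lemma 8 gives a tree on $\{0,\ldots,L\}$ with root $0$ and depth at most $k$.

Consider an option with lifetime $[b,e)$. Put $H=\lfloor\log_2(e-b)\rfloor$, and let $0=h_0<\cdots<h_r=H$ be the tree path to $H$. Let $b_t$ be $b$ rounded up, and $e_t$ be $e$ rounded down, to a multiple of $2^{h_t}$. Since $2^H\le e-b<2^{H+1}$, we have $b_r\le e_r$, and the *middle part* $[b_r,e_r)$ is empty or one block.

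The rest of the lifetime consists of the *left parts* $[b_{t-1},b_t)$ and the *right parts* $[e_t,e_{t-1})$, for $1\le t\le r$. Assign these two parts to the tree edge $(h_{t-1},h_t)$. Replace the option by one copy for each nonempty part, revealed when that part begins.

Fix an edge $(h,h')$. Its left parts are suffixes of blocks of height $h'$, so they are pairwise nested or disjoint and form a FILO family. Its right parts are prefixes of such blocks and form another FILO family. All these parts are unions of blocks of height $h$. Apply Lemma 7 to each of the two families, with the blocks of height $h$ as cells.

Over all edges there are at most $2km$ copies. The total number of cells is at most

$$2\sum_{h\ge0}(h+1)\,2^{L-h}=8\cdot2^L.$$

Thus we use $O(km+n)$ comparisons, and the shortlists have total length $O(km+n)$.

Finally, form one more family. Whenever a shortlist is output for a cell, add a copy of each listed option with that cell as its lifetime. Also add the copies for the middle parts. All these lifetimes are blocks, and each copy is available when its block begins. Listing simultaneous arrivals by nonincreasing expiry makes the family FILO. Copies of one option have disjoint lifetimes, so they can inherit its place in the order, and (M) holds.

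At any time $t$, the best original option is alive in exactly one of its parts. If this is its middle part, it is in the final family directly. Otherwise it is the best at $t$ in the family of that part, so it is shortlisted for the cell containing $t$. Conversely, every copy alive at $t$ comes from an option alive at $t$. Hence selection in the final family gives the correct answers. By Theorem 2, it takes another $O(km+n)$ comparisons. ∎

**Remark 2.** Both kinds of advance information are needed in Theorem 4. If the steepness order is unknown, $n$ options with a common lifetime can become best in any of $n!$ orders. If expiries are not announced, an adversary can take fixed values and always remove the current best option, which sorts them. In either case $\Omega(n\log n)$ comparisons are required.

## 4. Summary

We have shown that totally monotone options with announced FIFO or FILO lifetimes can be searched on-line with a linear number of comparisons, and in linear time when they are sorted. As a result, convex dynamic programming with constant-time costs takes linear time, with or without a Knapsack constraint. For arbitrary announced lifetimes and $m=\Theta(n)$, the deterministic comparison complexity is $\Theta(n\alpha(n))$, on-line as well as off-line.

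Several questions remain. We do not know whether the running time can be made linear for unsorted families, or whether FIFO and FILO options must announce their expiries. It would also be interesting to carry the method over to chain partitions of trees [18].

## Appendix A. Some convex costs

For $j<j'<i<i'$, let $X=\{j+1,\ldots,i\}$ and $Y=\{j'+1,\ldots,i'\}$. Then (2) reads

$$c(X)+c(Y)\ge c(X\cup Y)+c(X\cap Y).$$

Hence every submodular set function gives a convex cost. Constants are convex, and so are nonnegative combinations of convex costs.

**Maximum and range.** The maximum of $s$ over $X\cup Y$ equals the larger of its maxima over $X$ and $Y$. Its maximum over $X\cap Y$ is at most the smaller one. So the cost $\max s$ is convex. Applying this to $-s$ shows that $\max s-\min s$ is convex too. Both can be evaluated in $O(1)$ time after $O(n)$ preprocessing [4, 5].

**Functions of the weight or length.** For nonnegative weights, $w(X)$ and $w(Y)$ lie between $w(X\cap Y)$ and $w(X\cup Y)$, and the two pairs have the same sum. So the cost $g(w(\cdot))$ satisfies (2) if $g$ is concave on that range, and satisfies the reverse inequality if $g$ is convex there. Unit weights give the gap costs of Corollary 2.
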